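# Universality of Adaptive Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A good mirror map depends on the domain and on the set of possible gradients, and the latter is rarely known. We determine how far adaptive coordinate weights can replace this knowledge. On the sublevel set of any even coordinatewise mirror map, one explicit method is within O(log d) of the minimax error for every gradient set. It also attains the accelerated rate of the best norm and mirror map, up to logarithmic factors, without knowing either. These results extend to all symmetric norm balls. On the unit ball of an arbitrary monotonic norm, a second method reaches in n² steps the minimax error of n steps, up to O(log d), again for every gradient set. When only the coordinate ranges are unknown, it is minimax optimal up to O(√log d). The exponent 2 cannot be lowered, and on general convex domains no exponent suffices.**

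***Index Terms*—Mirror descent, adaptive gradient methods, minimax rates, acceleration, oracle complexity.**

## I. Introduction

Adaptive gradient methods such as AdaGrad [2], [3] and Adam [4] learn a scale for each coordinate from the observed gradients. Their standard guarantees add up one contribution per coordinate. This is accurate on a box, but on other domains it can lose a power of the dimension $d$.

Mirror descent [5] avoids this loss through its mirror map. For every symmetric convex domain and gradient set, some mirror map has nearly minimax regret [6], [7]. That map depends on the gradient set, and the known general construction takes exponential time [7].

Hu, Liu, Ji and Lei [1] combine the two ideas by giving a coordinatewise mirror map adaptive weights. They call the resulting family AdMD. Their convex bound, however, contains the sum of the coordinate scales whatever the mirror map. As their Remark 1 observes, it gives $O(dT^{-1/2})$ for both the entropic and the Euclidean map. This leaves open what the combination can achieve.

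We show that suitably designed methods of this kind compete with all mirror maps at once, including maps that are not coordinatewise. There are three main results.

(1) On a *separable* domain, which is essentially a sublevel set of a coordinatewise mirror map, the sum of the scales can be replaced by their dual norm. The resulting method is nearly minimax for every gradient set, and it can be accelerated (Theorems 1 and 2).

(2) On a *solid* domain, which is one closed under shrinking coordinates, not knowing the gradient set at most squares the number of iterations. Not knowing the coordinate ranges costs almost nothing (Theorem 3).

(3) Each enlargement of the class of domains forces the stated loss (Theorem 4).

The table gives the number of iterations needed to match $n$ iterations in the best geometry. Each entry is a worst case over its class of domains, up to logarithmic factors.

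| Domain | Nonsmooth objectives | Smooth objectives, exact gradients |
|---|---|---|
| Separable, including symmetric norm balls | $n$ | $n$ |
| Solid, including monotonic norm balls | $n^2$ | $n^2$ |
| Convex | superpolynomial | $n^2$ |

**Outline.** Section II treats separable domains. Section III treats solid domains and states the lower bounds. Section IV compares the results with earlier work, and Section V concludes. The proofs are in the appendix.

## II. Adaptive Mirror Descent on Separable Domains

**Notations.** Absolute values, squares, roots, maxima and inequalities of vectors are coordinatewise, and $\otimes$ is the coordinatewise product. We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and
$$\Lambda=\lceil\log_2(2d)\rceil .$$
The letter $C$ denotes universal constants.

### A. The problem and the benchmark

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $f:\mathbb R^d\to\mathbb R$ be convex. A method queries points $w\in\Omega$ and receives $\nabla f(w;\xi)$, where $\xi$ is a fresh sample and the mean of the answer is a subgradient at $w$. It outputs $\hat w\in\Omega$. Its *error* is $\mathbb Ef(\hat w)-\min_\Omega f$.

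A *gradient set* is a bounded set $\mathcal G=-\mathcal G$ containing all answers of the oracle. Let $\mathfrak M_n(\Omega,\mathcal G)$ be the minimax error after $n$ queries. The supremum is over all objectives and oracles with gradient set $\mathcal G$. The infimum is over all randomized methods, which may depend on $\mathcal G$ and have unlimited computation.

We say that a norm $\|\cdot\|$ has *radius* $R$ on $\Omega$ if some continuous mirror map $\Theta:\Omega\to[0,R^2]$ is 1-strongly convex with respect to it. If $\|g\|_*\le G$ on $\mathcal G$, then dual averaging with $\Theta$ [8] gives
$$\mathfrak M_n(\Omega,\mathcal G)\le RG\sqrt{2/n}.\tag{1}$$
Our methods receive neither $\mathcal G$ nor $\|\cdot\|$ nor $\Theta$.

Both methods use the following objects, built from a compact set $S$:
$$N_S(x)=\max_{w\in S}\langle|x|,|w|\rangle,\qquad \pi_i=\frac1d\max_{w\in S}|w_i|,$$
$$J_i(u)=(|u|+\pi_i)\ln(1+|u|/\pi_i)-|u|.$$
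Coordinates that vanish on $S$ are ignored, so that $\pi_i>0$ and $N_S$ is a monotonic norm. We have $J_i'(u)=\operatorname{sgn}(u)\ln(1+|u|/\pi_i)$ and $J_i''(u)=1/(|u|+\pi_i)$. Moreover,
$$\langle|x|,\pi\rangle\le N_S(x),\qquad 0\le J_i(w_i)\le\Lambda|w_i|\quad(w\in S).\tag{2}$$
The Bregman distance of $J_i$ is denoted by $D_i$.

### B. Convergence in the convex setting

**Definition 1.** Let $\Psi(w)=\sum_iM_i(|w_i|)$, where each $M_i:[0,\infty)\to[0,\infty)$ is convex, vanishes at $0$ and is not identically zero. Put $B_\Psi=\{w:\Psi(w)\le1\}$. The domain $\Omega$ is *$A$-separable* if, for some such $\Psi$,
$$\Omega\subseteq B_\Psi\subseteq A(\Omega-\Omega).$$

Neither differentiability nor strong convexity of $\Psi$ is required. The norm $N_{B_\Psi}$ is dual to the norm with unit ball $B_\Psi$.

**Example 1.**

1) The set $B_\Psi$ and its nonnegative part are 1-separable. This covers weighted $\ell^p$ balls, elastic-net balls and Orlicz balls.
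2) A box $\{|w|\le b\}$ is 1-separable, with $M_i(u)=(u/b_i-1)_+$.
3) The set $\{\|w\|_\infty\le1,\ \|w\|_1\le k\}$ is 1-separable, with $M_i(u)=\max\{u/k,u-1\}$.
4) The unit ball of every *symmetric* norm, that is, one invariant under permutations and sign changes, is $\Lambda$-separable (Lemma 2).

Take $S=B_\Psi$ and $N=N_S$, and define the locally finite sum
$$\Phi_i(u)=\sum_{k\ge0}2^kM_i\big((2^{-k}|u|-\pi_i)_+\big).$$
Algorithm 1 has the dual averaging form that [1, Sec. VI] proposes for further study. It accepts a prediction $\hat g_t$ of the next gradient, which is $0$ unless stated otherwise.

> **Algorithm 1.** Set $v_0=0$ and $\Psi^{(0)}=0$. For $t=1,\dots,T$:
>
> 1. Choose $w_t\in\arg\min_{w\in\Omega}\ \langle\hat g_t+\sum_{s<t}g_s,\,w\rangle+\Psi^{(t-1)}(w)$.
> 2. Receive $g_t$ and set $v_t=v_{t-1}+(g_t-\hat g_t)^2$.
> 3. Set $\displaystyle\Psi^{(t)}(w)=\sum_i\sqrt{v_{t,i}}\,\big(J_i(w_i)+45|w_i|\big)+72\,N(\sqrt{v_t})\sum_i\Phi_i(w_i)$.

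The first sum is an entropy with AdaGrad weights. The second protects against a large gradient in a coordinate whose weight is still small. Each iteration minimizes one coordinatewise convex function over $\Omega$.

**Theorem 1.** Let $\Omega\subseteq B_\Psi$ be compact and convex. For all sequences $g_t,\hat g_t$ and all $u\in\Omega$, Algorithm 1 satisfies
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le167\,\Lambda\,N(\sqrt{v_T}).$$

No bound on the gradients is assumed, and there is no additive term.

**Corollary 1.** Let $\Omega$ be $A$-separable. Run Algorithm 1 with $g_t=\nabla f(w_t;\xi_t)$ and output the average iterate. Then for every gradient set $\mathcal G$ and every $T$, the error is at most
$$CA\Lambda\,\mathfrak M_T(\Omega,\mathcal G).$$

**Remark 1.** In Example 1(3), take $k=\sqrt d$ and suppose $|g_i|\le\max\{1/i,1/k\}$ after an unknown permutation of the coordinates. Theorem 1 gives error $O(\log^2d/\sqrt T)$. The standard bounds for SGD, AdaGrad and entropic mirror descent have numerators of order at least $d^{1/4}$, $d^{1/2}$ and $d^{1/2}$, respectively.

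**Remark 2.** No online method can reduce the order of $\Lambda$ in Theorem 1. Take the $\ell^1$ ball with $d\ge8$, $p=1/\ln d$ and $T=\lfloor(\ln d)^2/2\rfloor$. In each round, let each coordinate of $g_t$ independently equal $1$ with probability $p$ and $-p/(1-p)$ otherwise. After its first $1$, a coordinate stays at $0$. Every method has expected loss $0$, and $\|v_T\|_\infty\le3$. Since $(1-p)^T\ge1/d$, some coordinate never takes the value $1$ with probability at least $1-1/e$. The expected regret is therefore at least $(1-1/e)pT$, which has order $\ln d$.

### C. Convergence with Lipschitz continuous gradient

**Theorem 2.** Let $\Omega$ be $A$-separable and let $x_0\in\Omega$. Run Algorithm 1 with
$$x_t=\frac{2}{t(t+1)}\sum_{s\le t}s\,w_s,\qquad g_t=t\nabla f(x_t;\xi_t),\qquad\hat g_t=t\nabla f(x_{t-1};\xi_{t-1}).$$
Let $\|\cdot\|$ be any norm of radius $R$ on $\Omega$. Suppose $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $\mathbb R^d$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|_*^2\le\sigma^2$ on $\Omega$. Then
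$$\mathbb Ef(x_T)-\min_\Omega f\le C\Big(A^2\Lambda^2\frac{LR^2}{T^2}+A\Lambda\frac{\sigma R}{\sqrt T}\Big).$$

Apart from the factors $A\Lambda$, this is the guarantee of accelerated stochastic mirror descent tuned to the norm, the mirror map, $L$ and $\sigma$ [9]. Here one run attains it for all norms simultaneously.

## III. Main Results on General Domains

### A. Solid domains

**Definition 2.** The domain $\Omega$ is *solid* if $\theta\otimes w\in\Omega$ for all $w\in\Omega$ and $\theta\in[0,1]^d$.

Unit balls of monotonic norms are solid. So are down-closed polytopes, such as matching and packing polytopes.

Take $S=\Omega$ and $N=N_\Omega$. Algorithm 2 uses the dual update of [1], with scales that track the largest gradient sum seen in a window.

> **Algorithm 2.** Split $T=n\ell$ steps into $n$ windows of length $\ell$. Set $w_1=0$ and $s=0\in\mathbb R^d$. In each window:
>
> 1. Set $m=0\in\mathbb R^d$.
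> 2. At each step $t$ of the window:
>    - Receive $g_t$ and add $|g_t|$ to $m$. Call $i$ *active* if $m_i\le s_i$.
>    - For active $i$, define $\tilde w_i$ by $J_i'(\tilde w_i)=J_i'(w_{t,i})-g_{t,i}/s_i$, with $0/0=0$. For the other $i$, set $\tilde w_i=0$.
>    - Let $w_{t+1}$ minimize $\sum_is_iD_i(w_i,\tilde w_i)$ over $\Omega$, with $w_{t+1,i}=0$ whenever $s_i=0$.
> 3. For every $i$ with $m_i>s_i$, set $s_i=2m_i$.

**Theorem 3.** Let $\Omega$ be solid, and let $g^{k,j}$ be the $j$-th gradient of the $k$-th window. For every gradient sequence and every $u\in\Omega$, Algorithm 2 satisfies
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le6\Lambda\sum_{j=1}^{\ell}N\Big(\max_k|g^{k,j}|\Big)+11\sum_{k=1}^{n}N\Big(\max_j|g^{k,j}|\Big).$$

Arrange the gradients in an $n\times\ell$ array. Each term of the bound then involves only one row or one column, which permits a comparison with much shorter runs.

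**Corollary 2.** Let $\Omega$ be solid. Run Algorithm 2 with $g_t=\nabla f(w_t;\xi_t)$ and output the average iterate.

(a) If $\ell=n$, then for every gradient set $\mathcal G$ the error after $n^2$ steps is at most
$$204\,\Lambda\,\mathfrak M_n(\Omega,\mathcal G).$$

(b) If $n=\Lambda\ell$, then for every box $\mathcal G=\{|g|\le\tau\}$ the error is at most
$$17N(\tau)\sqrt{\Lambda/T}\le289\sqrt\Lambda\;\mathfrak M_T(\Omega,\mathcal G).$$

Remark 1 of [1] suggests that a maximum-type scaling should improve the dependence on the dimension. Part (b) shows that such a scaling is nearly optimal on every solid domain and for every unknown range vector $\tau$.

### B. Lower bounds

Each part below provides a domain and a finite family of convex objectives, both known to the method. The oracle returns the exact value and an exact subgradient. Methods may be randomized, and their error is the maximum over the family. The dimension is polynomial in $n$ in (a), and polynomial in $T$ in (b) and (c).

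**Theorem 4.**

(a) For every large even $n$, there are a solid domain and a family in which each $f$ has a gradient set $\mathcal G_f$ with $\mathfrak M_m(\Omega,\mathcal G_f)\le8\sqrt{n/m}$ for all $m$. Every method with at most $n^2/(8\log_2(2n))$ queries has error at least $1/4$.

(b) For every $T$, there are a polytope and a family in which each $f$ has a box $\mathcal G_f$ as gradient set, with $\mathfrak M_m(\Omega,\mathcal G_f)\le C\sqrt{\ln(2T)/m}$ for all $m$. Every method with $T$ queries has error at least $1/6$.

(c) For every $T$, there are a solid domain and a family in which each $f$ is 2-smooth with respect to some norm of radius $1$. Every method with $T$ queries has error at least $1/(72(T+1))$.

Taking $m=\lceil n^{1+\varepsilon}\rceil$ in (a) shows that the exponent $2$ in Corollary 2(a) cannot be lowered, even at the cost of a power of $\Lambda$. By (b), both parts of Corollary 2 fail without solidity.

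Part (c) shows that Theorem 2 does not extend to solid domains. It is tight. The Frank–Wolfe method uses no norm and has error at most $2L\operatorname{diam}(\Omega)^2/(T+2)$ in every norm [10], and $\operatorname{diam}(\Omega)\le3R$ by Lemma 1.

## IV. Discussions and Comparisons

McMahan and Streeter [3] compete with the best quadratic regularizer in a given class on boxes and certain norm balls. Cheng, Levy and Duchi [11] characterize when quadratic regularizers are minimax optimal. The universality theorems [6], [7] allow arbitrary mirror maps but need the gradient set in advance.

Gupta, Moondra and Singh [12] compete with a finite portfolio of mirror maps and ask for the optimal map under sparse losses. On the $\ell^p$ balls, axis-aligned ellipsoids, boxes and sums of $\ell^p$ balls that they study, Algorithm 1 matches every mirror map up to logarithmic factors.

The closest earlier result to Theorem 1 is the ZigZag method of Foster, Rakhlin and Sridharan [13]. In a supervised protocol with unrestricted predictions, it attains the empirical Rademacher complexity up to a factor governed by the unconditional martingale difference (UMD) constant of the norm. It is efficient when a Burkholder function is available, as for $\ell^p$ and group norms. Reflexive Musielak–Orlicz spaces have the UMD property [14], so [13] also gives nonconstructive bounds for many of the sets $B_\Psi$.

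Theorem 1 provides an explicit deterministic method with feasible iterates and gradient predictions. Its factor $O(\log d)$ is sharp and uniform in $\Psi$. Theorem 3 does not follow from bounds on UMD constants, since the UMD constant of a monotonic norm can be a power of $d$ [15]. Multi-scale methods such as [16], [18] take the coordinate ranges as input, while Corollary 2(b) learns them.

Several ingredients are borrowed.

- Entropies with per-coordinate weights appear in [16], [17], and the signed shifted entropy appears in [19].
- Paying for unexpectedly large gradients through a convex penalty and its conjugate is an idea of [20].
- Gradient predictions follow [21], and the passage to Theorem 2 follows [22], [23].
- Dyadic approximation of symmetric norms is standard; see [24].
- The lower bounds combine the chain functions of [5] with the polynomial designs of [25].

## V. Concluding Remarks and Future Research

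Adaptive coordinate weights replace knowledge of the gradient geometry at logarithmic cost on separable domains and at quadratic cost on solid ones. On general convex domains no method does so at polynomial cost.

Several questions remain. Our lower bounds use specially constructed domains and queries inside the domain, so it would be useful to know the cost on particular sets such as flow polytopes. A matrix version of Algorithm 1 for unitarily invariant norms would also be of interest. Finally, the results here are theoretical and concern convex objectives, and the constants have not been optimized.

## References

[1] T. Hu, X. Liu, K. Ji, and Y. Lei. Convergence of adaptive stochastic mirror descent.

[2] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[3] H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

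[4] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

[5] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NeurIPS*, 2011.

[7] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336.

[8] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.

[9] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[10] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[11] C. Cheng, D. Levy, and J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.

[12] S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177.

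[13] D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. In *COLT*, 2017.

[14] N. Lindemulder, M. Veraar, and I. Yaroslavtsev. The UMD property for Musielak–Orlicz spaces. In *Positivity and Noncommutative Analysis*, 2019.

[15] Y. Qiu. On the UMD constants for a class of iterated $L_p(L_q)$ spaces. *J. Funct. Anal.*, 2012.

[16] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. In *EC*, 2017.

[17] L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

[18] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

[19] W. Shao, F. Sivrikaya, and S. Albayrak. Optimistic optimisation of composite objective with exponentiated update. *Machine Learning*, 2022.

[20] A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. In *NeurIPS*, 2024.

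[21] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[22] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

[23] P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *ICML*, 2020.

[24] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. In *STOC*, 2024.

[25] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.

[26] S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NeurIPS*, 2008.

[27] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

## Appendix

### A. Useful Lemmas

Let $h(x)=\max_{w\in\Omega}\langle x,w\rangle$. For vectors $g_1,\dots,g_n$ and independent uniform signs $\epsilon_t$, put
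$$X=\sum_t\epsilon_tg_t,\qquad\operatorname{Rad}=\mathbb Eh(X).$$
We use Khintchine's inequality $\sqrt{\sum_tg_t^2}\le\sqrt2\,\mathbb E|X|$ [27].

**Lemma 1.**

(i) If all $g_t\in\mathcal G$, then $\operatorname{Rad}\le6n\,\mathfrak M_n(\Omega,\mathcal G)$.

(ii) For a norm of radius $R$, $\operatorname{Rad}\le R(2\sum_t\|g_t\|_*^2)^{1/2}$ and $\operatorname{diam}(\Omega)\le3R$.

(iii) If $\Omega$ is $A$-separable, then $N_{B_\Psi}\big(\sqrt{\sum_tg_t^2}\big)\le2\sqrt2A\operatorname{Rad}$.

(iv) If $\Omega$ is solid, then $N_\Omega(\max_t|g_t|)\le2\operatorname{Rad}$.

*Proof.* (i) Let $\rho$ be the supremum of $\operatorname{Rad}$ over $\mathcal G^n$. By Jensen's inequality, it also bounds $\operatorname{Rad}$ for shorter lists. Repeat each $g_t$ three times, attach independent signs, and let $Y$ be the sum of the $3n$ signed vectors. A sum of three signs has mean absolute value $3/2$. Conditioning on the signs of these sums gives $\mathbb Eh(Y)\ge\frac32\operatorname{Rad}$.

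Take $f(w)=-\langle Y,w\rangle/(3n)$, with an oracle that returns the negative of a uniformly chosen summand. After $n$ queries, the signs of the unsampled summands are independent of the output. Hence $\mathbb E\langle Y,\hat w\rangle\le\rho$, and $3n\,\mathfrak M_n\ge\frac32\operatorname{Rad}-\rho$. Taking the supremum gives $\rho\le6n\,\mathfrak M_n$.

(ii) We follow [26]. The conjugate $\Theta^*$ is 1-smooth for the dual norm and $\Theta^*(0)\le0$. For $\eta>0$,
$$\eta\operatorname{Rad}\le R^2+\mathbb E\Theta^*(\eta X)\le R^2+\tfrac12\eta^2\sum_t\|g_t\|_*^2 .$$
Optimize over $\eta$. Strong convexity at a midpoint gives $\|w-w'\|^2\le8R^2$.

(iii) By Khintchine's and Jensen's inequalities, the left side is at most $\sqrt2\,\mathbb EN_{B_\Psi}(X)$. Definition 1 gives $N_{B_\Psi}(X)\le A(h(X)+h(-X))$.

(iv) Jensen's inequality gives $\max_t|g_t|\le\mathbb E|X|$. Split $w\in\Omega$ according to the sign of $X_iw_i$. Both parts lie in $\Omega$, so $N_\Omega(X)\le h(X)+h(-X)$. ∎

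**Lemma 2.** The unit ball $\Omega$ of a symmetric norm is $\Lambda$-separable.

*Proof.* For $0\le j\le\log_2d$, let $1/\alpha_j$ be the norm of a vector with $2^j$ ones and zeros elsewhere. Put
$$\theta_j(w)=\frac1{2^j\alpha_j}\sum_i(|w_i|-\alpha_j)_+,\qquad\Psi=\frac1\Lambda\sum_j\theta_j .$$
Let $\|w\|\le1$. Averaging over permutations shows that the $2^j$ largest entries of $|w|$ sum to at most $2^j\alpha_j$. The other entries are then at most $\alpha_j$. Hence $\theta_j(w)\le1$ and $\Psi(w)\le1$.

Conversely, let $\Psi(w)\le1$. The $2^j$-th largest entry of $|w|$ is at most $\alpha_j(1+\theta_j(w))$. The entries of ranks $2^j,\dots,2^{j+1}-1$ therefore form a vector of norm at most $1+\theta_j(w)$. Summing over $j$ gives $\|w\|\le2\Lambda$. ∎

**Lemma 3.** Let $M_i^*(a)=\sup_{x\ge0}(ax-M_i(x))$ and $\tilde M_i(u)=M_i((|u|-\pi_i)_+)$.

(i) If $a\ge0$ and $N_{B_\Psi}(a)\le1$, then $\sum_iM_i^*(a_i)\le1$.

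(ii) If $u\in B_\Psi$, then $\sum_i\Phi_i(u_i)\le\Lambda$.

(iii) For real $w,w'$ with $|w'|<|w|/4$ and any $p\in\partial\Phi_i(w)$,
$$\Phi_i(w')-\Phi_i(w)-p(w'-w)\ge\tfrac14\tilde M_i(w).$$

*Proof.* (i) By convexity, $x/\max\{1,\Psi(x)\}\in B_\Psi$. Thus $\langle a,x\rangle-\Psi(x)\le1$ for all $x$.

(ii) Since $|u_i|\le d\pi_i$, at most $\Lambda$ terms of $\Phi_i(u_i)$ are nonzero. By convexity, each is at most $M_i(|u_i|)$.

(iii) Assume $w>0$ and drop the index $i$. The left side is nonincreasing in $w'\le w$, so it suffices to take $w'=w/4$. We have $p\ge2(\Phi(w)-\Phi(w/2))/w$ and $\Phi(u)-2\Phi(u/2)=\tilde M(u)$. The left side is therefore at least
$$\tfrac12\Phi(w)-\tfrac32\Phi(w/2)+\Phi(w/4)=\tfrac12\big(\tilde M(w)-\tilde M(w/2)\big)\ge\tfrac14\tilde M(w).\qquad∎$$

The last lemma concerns objectives $f_\omega$ with deterministic oracles $O_\omega$, indexed by words $\omega\in\mathcal A^k$ over a finite alphabet.

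**Lemma 4.** Suppose that for each $j\in[k]$ there are an oracle $O_{\omega,j}$ and a set of *$j$-good* points, both determined by $\omega_{\le j}$, with these properties.

1) If $x$ is $j$-good, then $O_\omega(x)=O_{\omega,j}(x)$ and $f_\omega(x)-\min_\Omega f_\omega\ge\varepsilon$.
2) For fixed $x$ and $\omega_{<j}$, the point $x$ fails to be $j$-good for at most a fraction $\beta$ of the letters $\omega_j$.
3) For fixed $x$ and $\omega_{<j}$, the answer $O_{\omega,j}(x)$ takes at most $Q$ values.

If $k\ell Q^{\ell-1}\beta\le1/2$, then every method with fewer than $k\ell$ queries has error at least $\varepsilon/2$ on some $f_\omega$.

*Proof.* Draw $\omega$ uniformly, fix the method's random seed, and count its output as query number $k\ell$. Split the queries into $k$ groups of $\ell$, and answer group $j$ with $O_{\omega,j}$.

Given $\omega_{<j}$, all earlier answers are fixed, so the queries of group $j$ lie in a fixed set of at most $\ell Q^{\ell-1}$ points. By a union bound, with probability at least $1/2$ every query is good for its group. On this event the run coincides with the true run, and the output has gap at least $\varepsilon$. Average over the seed. ∎

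### B. Proofs of main results

***Proof of Theorem 1.*** Write $e_t=g_t-\hat g_t$, $r_t=\sqrt{v_t}$ and $n_t=N(r_t)$. Define
$$F_t(w)=\sum_{s\le t}\langle g_s,w\rangle+\Psi^{(t)}(w),\qquad\delta_t=\langle g_t,w_t\rangle+\min_\Omega F_{t-1}-\min_\Omega F_t .$$
Telescoping, (2) and Lemma 3(ii) give
$$\sum_t\langle g_t,w_t-u\rangle\le\Psi^{(T)}(u)+\sum_t\delta_t\le(73\Lambda+45)n_T+\sum_t\delta_t.\tag{3}$$

Let $w'$ minimize $F_t$ on $\Omega$. Let $H=F_{t-1}+\langle\hat g_t,\cdot\rangle$, which $w_t$ minimizes, and let $\Delta_t=r_t-r_{t-1}$. Using $\min F_{t-1}\le F_{t-1}(w_t)$ and $(\Psi^{(t)}-\Psi^{(t-1)})(w')\ge45\langle\Delta_t,|w'|\rangle$, we obtain
$$\delta_t\le\langle e_t,w_t-w'\rangle-\big(H(w')-H(w_t)\big)-45\langle\Delta_t,|w'|\rangle.\tag{4}$$
In particular, $\delta_t\le2N(e_t)\le2n_t$.

We next show that, whenever $0<\nu\le n_{t-1}$,
$$\delta_t\le9\langle\Delta_t,\pi\rangle+18\nu\sum_iM_i^*\big(\Delta_{t,i}/(2\nu)\big).\tag{5}$$
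By first-order optimality, $H(w')-H(w_t)$ is at least the Bregman distance of $\Psi^{(t-1)}$ for some subgradient at $w_t$. This subgradient splits over the finite convex summands of $\Psi^{(t-1)}$.

Fix a coordinate and drop the indices, writing $g=e_{t,i}$, $r=r_{t-1,i}$, $w=w_{t,i}$ and $x=|w-w'|$. Its contribution to (4) is at most
$$Z=|g|x-rD(w',w)-72\nu D_\Phi(w',w)-45\Delta|w'|,$$
where $D_\Phi\ge0$ is the expression in Lemma 3(iii), and $\Delta=\sqrt{r^2+g^2}-r$. If $g=0$, then $Z\le0$. Otherwise there are two cases.

*Case 1: $|g|\le r/4$.* Put $y=|w'|+\pi$. The formula for $J''$ gives $D(w',w)\ge x^2/(2(x+y))$. If $x\ge y$, then $rD(w',w)\ge rx/4\ge|g|x$. If $x<y$, then
$$|g|x-rD(w',w)\le|g|x-\frac{rx^2}{4y}\le\frac{g^2y}{r}\le3\Delta y .$$
In both situations, $Z\le3\Delta\pi$.

*Case 2: $|g|>r/4$.* Now $\Delta\ge g^2/(2r+|g|)\ge|g|/9$, so $|g|x\le9\Delta(|w|+|w'|)$. If $|w|\le4|w'|$, then $Z\le0$. Otherwise Lemma 3(iii) gives
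$$Z\le9\Delta|w|-18\nu M\big((|w|-\pi)_+\big)\le9\Delta\pi+18\nu M^*\big(\Delta/(2\nu)\big).$$

Since $M^*\ge0$, this proves (5).

Let $t_1$ be the first time with $n_t>0$, and let $t_{k+1}$ be the first time with $n_t>2n_{t_k}$. Before $t_1$ we have $\delta_t\le0$. At time $t_k$ we use $\delta_{t_k}\le2n_{t_k}$. For the times $t\le T$ strictly between $t_k$ and $t_{k+1}$, we use (5) with $\nu=n_{t_k}$.

Each $M_i^*$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. The sum of $\Delta_t$ over these times has $N$-norm at most $2\nu$. By Lemma 3(i), their $M^*$-terms therefore total at most $18\nu$. With (2),
$$\sum_t\delta_t\le9n_T+20\sum_kn_{t_k}\le49n_T .$$
Substituting into (3) gives the bound $(73\Lambda+94)n_T\le167\Lambda n_T$. ∎

***Proof of Corollary 1.*** By convexity and unbiasedness, the error of the average iterate is at most $T^{-1}\mathbb E\sum_t\langle g_t,w_t-u\rangle$ for a minimizer $u$. Apply Theorem 1, Lemma 1(iii) and Lemma 1(i) to each realized gradient sequence. ∎

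***Proof of Theorem 2.*** Let $u$ be a minimizer. Put $a_t=t(t+1)/2$, $\nabla_t=\nabla f(x_t)$ and $K=668A\Lambda$. Definition 1 forces $A\ge1/2$, so $K\ge1$.

Convexity and smoothness on $\mathbb R^d$ give
$$\langle\nabla_t,x_{t-1}-x_t\rangle\le f(x_{t-1})-f(x_t)-\frac1{2L}\|\nabla_t-\nabla_{t-1}\|_*^2 .$$
Combine this with $f(x_t)-f(u)\le\langle\nabla_t,x_t-u\rangle$ and $t(x_t-w_t)=a_{t-1}(x_{t-1}-x_t)$, and sum over $t$. Since $a_{t-1}\ge t^2/4$ for $t\ge2$,
$$a_T\,\mathbb E[f(x_T)-f(u)]\le\mathbb E\sum_t\langle g_t,w_t-u\rangle-\frac V{8L},\qquad V=\mathbb E\sum_{t\ge2}t^2\|\nabla_t-\nabla_{t-1}\|_*^2 .$$
Here we used that $w_t$ and $x_t$ are chosen before $\xi_t$ is drawn.

By Theorem 1, Lemma 1(ii)–(iii) and Minkowski's inequality, the expected sum is at most
$$KR\Big(\mathbb E\sum_t\|g_t-\hat g_t\|_*^2\Big)^{1/2}\le KR\big(\sqrt V+3LR+2\sigma T^{3/2}\big).$$
Finally, $KR\sqrt V-V/(8L)\le2K^2LR^2$. The error is thus at most $10K^2LR^2/T^2+4K\sigma R/\sqrt T$. ∎

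***Proof of Theorem 3.*** *Step 1: the projection only shrinks coordinates.* By solidity, setting $w_i=0$ where $s_i=0$ does not change the minimum of the projection problem. In those coordinates $\tilde w_i=0$ as well.

Every other $w_{t+1,i}$ lies between $0$ and $\tilde w_i$. Otherwise, moving it to the nearest point of that interval would preserve feasibility and decrease the objective. Thus $w_{t+1,i}=\tilde w_i=0$ for inactive $i$, and the Pythagorean inequality for Bregman projections becomes
$$\sum_{i\text{ active}}s_iD_i(u_i,w_{t+1,i})\le\sum_{i\text{ active}}s_iD_i(u_i,\tilde w_i).\tag{6}$$

*Step 2: one vector dominates a whole window.* Let $y^k=|w_t|+\pi$ at the first step $t$ of window $k$, and let $\mu^k=\max_j|g^{k,j}|$. Note that $|x|+\pi_i=\pi_i\exp|J_i'(x)|$ for real $x$. While $i$ is active, its steps $|g_{t,i}|/s_i$ within the window sum to at most $1$. Afterwards the coordinate is zero. By Step 1,
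$$|w_t|+\pi\le e\,y^k\quad\text{throughout window }k.\tag{7}$$

*Step 3: active coordinates.* Those with $s_i=0$ have zero gradient and can be ignored. For the others, let $z=g_{t,i}/s_i\in[-1,1]$. The conjugate of $J_i$ has second derivative $\pi_ie^{|\cdot|}$, so
$$D_i(w_{t,i},\tilde w_i)\le(|w_{t,i}|+\pi_i)(e^{|z|}-1-|z|)\le e\,y_i^kz^2 .$$
The three-point identity now gives
$$g_{t,i}(w_{t,i}-u_i)\le s_i\big[D_i(u_i,w_{t,i})-D_i(u_i,\tilde w_i)\big]+e\,y_i^k\,g_{t,i}^2/s_i .$$
Over window $k$, the last terms sum to at most $e\,y_i^k\mu_i^k$.

After summing over active $i$, (6) lets us replace $\tilde w_i$ by $w_{t+1,i}$. The steps at which $i$ is active with a given positive scale $s_i$ are consecutive and start from $w_i=0$. The brackets therefore telescope, and this scale contributes at most $s_iJ_i(u_i)\le\Lambda s_i|u_i|$.

*Step 4: inactive coordinates.* Suppose $i$ becomes inactive in window $k$, and let $s_i^{\rm new}$ be its next scale. Among its inactive steps, $w_{t,i}$ can be nonzero only at the first. By (7), these steps contribute at most $e\,y_i^k\mu_i^k+\frac12s_i^{\rm new}|u_i|$.

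*Step 5: summation.* Successive scales of coordinate $i$ at least double. They therefore sum to at most
$$4\max_k\sum_j|g_i^{k,j}|\le4\sum_j\max_k|g_i^{k,j}| .$$
The regret is thus at most
$$(4\Lambda+2)\sum_j\Big\langle|u|,\max_k|g^{k,j}|\Big\rangle+2e\sum_k\langle y^k,\mu^k\rangle .$$
By (2), $\langle y^k,\mu^k\rangle\le2N(\mu^k)$. Since $4e<11$, the theorem follows. ∎

***Proof of Corollary 2.*** (a) By Lemma 1(iv) and (i), each of the $2n$ norms in Theorem 3 is at most $12n\,\mathfrak M_n$. Divide the regret by $n^2$.

(b) Each norm is at most $N(\tau)$, so the error is at most $(6\Lambda/n+11/\ell)N(\tau)=17N(\tau)\sqrt{\Lambda/T}$. For the comparison, let $w\in\Omega$ attain $N(\tau)$ and take $g_1=\dots=g_T=\tau\otimes\operatorname{sgn}(w)$. Since $0\in\Omega$,
$$\operatorname{Rad}\ge N(\tau)\,\mathbb E\Big(\sum_t\epsilon_t\Big)_+\ge N(\tau)\sqrt{T/8}.$$
Lemma 1(i) gives $\mathfrak M_T\ge N(\tau)/(17\sqrt T)$. ∎

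***Proof of Theorem 4.*** *The common construction.* Fix integers $k,b$ and an alphabet $\mathcal A\subseteq\{0,1\}^b$. Put $\delta=1/(16k)$, and choose a prime $q\in[kb/\delta,2kb/\delta]$. Index the coordinates by $[k]\times[b]\times\{0,1\}\times\mathbb F_q^2$, so that $d=2kbq^2$.

For $\omega\in\mathcal A^k$, let $P_j$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $\omega_{<j}$. Let $a_{j,r}^+$ be the uniform probability vector on
$$\{(j,r,\omega_{j,r},\alpha,P_j(\alpha)):\alpha\in\mathbb F_q\},$$
and define $a_{j,r}^-$ in the same way with the bit $\omega_{j,r}$ flipped. The sum $\bar a_{j,r}=a_{j,r}^++a_{j,r}^-$ depends only on $\omega_{<j}$. The vector $u_\omega=q\sum_{j,r}a_{j,r}^+$ has $kbq$ ones and is zero elsewhere.

Distinct polynomials of degree less than $kb$ agree at fewer than $kb$ points. Hence, for any word $\omega'$,
$$\begin{aligned}\langle a_{j,r}^-,u_{\omega'}\rangle&=\mathbf 1\{\omega'_{j,r}\ne\omega_{j,r}\}&&\text{if }\omega'_{<j}=\omega_{<j},\\ \langle a_{j,r}^\pm,u_{\omega'}\rangle&\le\delta&&\text{otherwise.}\end{aligned}\tag{8}$$

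Let $\mathcal P=\operatorname{conv}\{u_{\omega'}:\omega'\in\mathcal A^k\}$. The set $\bar{\mathcal P}=\{x:|x|\le p\text{ for some }p\in\mathcal P\}$ is compact, convex and solid. For each $x\in\bar{\mathcal P}$, fix such a point $p_x$ and a distribution $\lambda_x$ on words with $p_x=\sum_{\omega'}\lambda_x(\omega')u_{\omega'}$.

Call $x$ *$j$-blind* if $\lambda_x\{\omega':\omega'_{\le j}=\omega_{\le j}\}<\delta$. For fixed $x$ and $\omega_{<j}$, this fails for at most $16k$ letters $\omega_j$. By (8), a $j$-blind point satisfies
$$|\langle a_{i,r}^\pm,x\rangle|<2\delta\qquad\text{for all }i>j\text{ and all }r.\tag{9}$$

*Part (a).* Take $k=b=n$, $\mathcal A=\{0,1\}^n$ and $\Omega=\bar{\mathcal P}$. Define
$$F_j(x)=2\max_r\langle a_{j,r}^-,x\rangle-\min_{|I|=n/2}\frac2n\sum_{r\in I}\langle\bar a_{j,r},x\rangle,\qquad f_\omega=\max_j\Big(F_j-\frac j{2n}\Big).$$
These functions are convex. Since $F_j(u_\omega)=-1$, we have $\min_\Omega f_\omega\le-1$. The oracle uses the first maximizing $j$, the first maximizing $r$ and the first minimizing $I$. Let $O_{\omega,j}$ be the same oracle with the outer maximum restricted to the first $j$ terms.

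Call $x$ $j$-good if it is $j$-blind and $F_j(x)\ge0$. For such $x$, (9) gives $F_i(x)<8\delta=1/(2n)$ for $i>j$. These terms are then not maximal, and $f_\omega(x)\ge-1/2$. Condition 1 of Lemma 4 holds with $\varepsilon=1/2$.

Fix $x$ and $\omega_{<j}$, which determines $I$. If $F_j(x)<0$, then every $r\notin I$ satisfies $\langle\bar a_{j,r},x\rangle>2\langle a_{j,r}^-,x\rangle$, that is, $\langle a_{j,r}^+,x\rangle>\langle a_{j,r}^-,x\rangle$. This determines $n/2$ bits of $\omega_j$. Condition 2 therefore holds with $\beta=2^{-n/2}+16n2^{-n}$.

The answer $O_{\omega,j}(x)$ is determined by the maximizing $r$ in $F_j$ and the bit $\omega_{j,r}$, so $Q=2n$. With $\ell=\lfloor n/(4\log_2(2n))\rfloor$, we have $k\ell Q^{\ell-1}\beta\le n^22^{n/4}\beta\le1/2$ for large $n$. Lemma 4 gives the lower bound.

It remains to bound $\mathfrak M_m$. Put
$$\|x\|^2=\Big\langle\sum_{j,r}a_{j,r}^-+\frac1n\sum_{j,r}\bar a_{j,r}+\frac1d\mathbf 1,\ x^2\Big\rangle .$$
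On $\Omega$ we have $x^2\le p_x$. Together with (8) and $\langle\bar a_{j,r},u_{\omega'}\rangle\le1$, this gives $\|x\|^2\le(n+n^2\delta)+n+1\le4n$. The map $\frac12\|x\|^2$ shows that the norm has radius $\sqrt{2n}$.

By the Cauchy–Schwarz inequality, $\|a_{j,r}^-\|_*\le1$ and $\|\frac2n\sum_{r\in I}\bar a_{j,r}\|_*\le2$. Apply (1) with $\mathcal G_f=\{\|g\|_*\le4\}$.

*Parts (b) and (c).* Take $k=T+1$, and let $b$ be a power of two in $[32k^2,64k^2)$. Let $\mathcal A$ be the Hadamard code, which consists of $b$ words at mutual distance $b/2$. Put
$$z_j=\frac1b\sum_ra_{j,r}^-,\qquad\tau=\sum_jz_j,\qquad\phi_j(x)=(\langle z_j,x\rangle-2\delta)_+ .$$
By (8), $\langle\tau,u_\omega\rangle=0$, and $\frac12\le\langle\tau,u_{\omega'}\rangle\le1$ for $\omega'\ne\omega$.

On $\bar{\mathcal P}$, the affine function $\Gamma(x)=kbq-\langle\mathbf 1,x\rangle$ equals $\langle\mathbf 1,p_x-x\rangle\ge0$, and it vanishes on $\mathcal P$. Since $0\le\tau\le\mathbf 1$, every $j$-blind point satisfies
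$$\sum_i\phi_i(x)\ge\frac{1-\delta}2-\Gamma(x)-2k\delta\ge\frac13-\Gamma(x).\tag{10}$$

For (b), take $\Omega=\mathcal P$ and $f_\omega=\sum_i\phi_i$, with the subgradient $\sum_{i:\phi_i(x)>0}z_i$. For (c), take $\Omega=\bar{\mathcal P}$ and $f_\omega=\Gamma+\sum_i\phi_i^2$. In both cases the minimum is $0$, attained at $u_\omega$.

Let $O_{\omega,j}$ omit the terms $i>j$, and let $j$-good mean $j$-blind. By (9), the omitted terms vanish near a good point. By (10), a good point has value at least $1/3$ in (b). In (c), either $\Gamma\ge1/6$ or $\sum_i\phi_i\ge1/6$, so the value is at least $1/(36k)$. Lemma 4 with $\ell=1$ and $\beta=16k/b$ gives both lower bounds.

Finally, let $c=\tau+\mathbf 1/d$, so that $\langle c,|x|\rangle\le2$ on $\bar{\mathcal P}$.

In (b), take $\mathcal G_f=\{|g|\le c\}$, the dual unit ball of $\|x\|=\langle c,|x|\rangle$. The entropy $2\sum_ic_ix_i\ln(c_ix_i)$ is 1-strongly convex for this norm on $\mathcal P$, and its range is $O(\Lambda)=O(\ln(2T))$. Apply (1).

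In (c), take $\|x\|^2=\langle c,x^2\rangle$. This is at most $2$ on $\bar{\mathcal P}$, so the norm has radius $1$. Each $z_i$ is a probability vector, so $\sum_i\langle z_i,y\rangle^2\le\|y\|^2$ for all $y$. Consequently,
$$\langle\nabla f_\omega(x)-\nabla f_\omega(x'),y\rangle\le2\sum_i|\langle z_i,x-x'\rangle|\,|\langle z_i,y\rangle|\le2\|x-x'\|\,\|y\|,$$
and $f_\omega$ is 2-smooth. ∎
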